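# On the Extrapolation Horizon of Convolution-Augmented Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

A convolution-augmented transformer (CAT) obtains positional information from short filters. Li, Zhang, Huang and Oymak showed that a restricted single-head CAT that solves associative recall at one length also generalizes to longer inputs. We determine how far this guarantee extends for the full layer, with arbitrary filters and attention scores, on tasks planted in hidden Markov text.

Suppose the error is $\varepsilon$ at lengths up to $L$. With any number of heads and bounded total value norm, the error at length $n$ is $O(\varepsilon^{cL/n})$. Every such model therefore remains accurate up to length $\Omega(L\log(1/\varepsilon))$, and this horizon is optimal already for associative recall. With $H$ heads and no norm bounds, the error is at most of order $\varepsilon(Cn/L)^H$, and the exponent $H$ is optimal. The training length needed for these bounds does not depend on the vocabulary, the embedding dimension or the attention weights. A polylogarithmic horizon persists for analytic networks of every fixed depth. Rotary encodings and long filters admit no such guarantee, even at length $L+1$.

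## 1 Introduction

Short convolutions let attention compare local patterns without a positional encoding. Li et al. [1] observed that this helps length generalization, and they offered an explanation that does not depend on the optimizer: *all* models that fit the training length generalize. For one head with a nonnegative value filter, they proved that a sufficiently small error $\varepsilon$ on associative recall (AR) at one length implies error $O(n\varepsilon)$ at length $n$.

A general CAT has many heads, signed values, and filters on keys and queries. Its heads can cancel one another at the training lengths and stop cancelling later. Bounding the attention scores would limit this effect, but it would also exclude the sharp attention that long-range recall uses [2]. We therefore ask:

> If all we know about a CAT is that its error is $\varepsilon$ up to length $L$, how far beyond $L$ must it remain accurate?

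We call the smallest ratio $n/L$ at which such a model can fail the *horizon* of its class. Table 1 summarizes the answer.

| Model class | Horizon |
|---|---|
| One layer, any number of heads, bounded total value norm | $\Theta(\log(1/\varepsilon))$ |
| One layer, $H$ heads, no norm bounds | between $c\,\varepsilon^{-1/H}$ and $CH\varepsilon^{-1/H}$ |
| Analytic network of any fixed depth | at least $c\,(\log(1/\varepsilon))^{c}$ |
| One layer with rotary encoding or a long filter | $1+1/L$ |

*Table 1: Horizons for sufficiently large $L$. Scores between local windows are unrestricted in every row.*

Our contributions are as follows.

- We prove a logarithmic horizon that is uniform in the number of heads, and a matching counterexample on AR (Theorems 1 and 2).
- We show that the number of heads is the exact exponent of error growth (Theorems 3 and 4). The linear growth found in [1] can fail with two copies of their own recall head.
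- We extend the guarantee to every fixed depth (Theorem 5).
- We separate short convolution from rotary encoding and long convolution (Proposition 1).

## 2 Related Works

**Length generalization.** Huang et al. [3] proved asymptotic guarantees for an idealized learner. Izzo, Nichani and Lee [4] gave quantitative bounds for one and two layers, with training lengths that grow with the vocabulary, weight norms and inverse margins. Henry, Rizvi-Martel and Hahn [5] treat deep fixed-precision models. With local attention, their probabilistic bound involves the vocabulary size raised to the receptive field. Yang et al. [6] show that general worst-case bounds are uncomputable.

The guarantees in [4, 5] cover all test lengths. We instead find the best guarantee that is uniform in the vocabulary and attention weights. Our tasks resemble the planted distributions of Golowich et al. [7]. Both [4] and [7] leave Markov data to future work.

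**Positional encoding.** It is known that rotary scores can behave badly at unseen distances [8, 9]. Proposition 1 is an elementary formal version of this observation.

**Extrapolation techniques.** Assembling short strings from pieces of a long one is also the strategy of [4]. Clearing softmax denominators to obtain a polynomial of degree $H$ appears in Opazo [10] and in earlier work credited there. We combine it with Minsky–Papert symmetrization [11].

A logarithmic horizon also occurs in unseen species estimation [12]. Our use of complex analysis follows work on Littlewood-type problems and population recovery [13, 14]. The deep case uses the Bernoulli factories of Nacu and Peres [15]. What is new here is a reduction from convolution and arbitrarily sharp attention to a decision tree problem to which these methods apply.

## 3 Problem Setup

### 3.1 Convolution-Augmented Attention

Norms are Euclidean, and $c,C$ denote positive absolute constants unless stated otherwise. Fix a finite vocabulary $\mathcal V$ and a radius $W\ge1$. For $X=(x_1,\dots,x_N)$, the *window* at $j$ is $u_j=(x_{j-W},\dots,x_{j+W})$, with a padding symbol outside the sequence.

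**Definition 1 (CAT layer).** A layer with $H$ heads is a map

$$f(X)=r(u_N)+\sum_{h=1}^H\frac{\sum_{j=1}^N e^{s_h(u_j,u_N)}\,v_h(u_j,u_N)}{\sum_{j=1}^N e^{s_h(u_j,u_N)}},$$

where the scores $s_h$ are arbitrary real functions and $r,v_h$ are arbitrary $\mathbb R^d$-valued functions. Its *gain* is $\max\|r\|+\sum_h\max\|v_h\|$.

This includes signed key, query and value filters, multi-head convolution, normalized keys and queries, and any local network placed before attention. The gain does not involve the scores.

We call a layer *standard* if $r=0$, tokens have one-hot embeddings (zero for padding), and each head has the form used in [1]. That is, its keys are $(X*F_k)W_k$, its queries and values are defined likewise, and its scores are inner products.

### 3.2 Planted Tasks

**Definition 2 (Planted task).** An instance $\xi$ is drawn from a distribution on a finite set. It specifies:

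- a *needle* string and a *query* string, both possibly empty;
- a stationary finite Markov chain, whose states determine tokens;
- a *teacher* layer $y_\xi$.

A sample of length $\ell$ starts from $\ell$ background tokens generated by the chain. The needle is inserted after a uniformly random one of them, and the query is appended. The resulting string $X$ has label $y=y_\xi(X)$.

For **AR**, the instance is a pair of distinct tokens $(q,v)$. The needle is $qv$, the query is $q$, and the background is i.i.d. uniform on $\mathcal V\setminus\{q,v\}$. The teacher is the constant embedding of $v$, so it has no heads. The definition also covers recall with multi-token keys and learning an arbitrary teacher layer.

For a chain with kernel $P$ and stationary law $\pi$, let $\beta(g)=\max_{\xi,x}\|P^g(x,\cdot)-\pi\|_{\rm TV}$. This is nonincreasing in $g$, and it is zero for i.i.d. backgrounds. Define

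$$\operatorname{err}_\ell=\big(\mathbb E\|f(X)-y\|^2\big)^{1/2}$$

over samples of length $\ell$. The *training error* is $\max_{L/2\le\ell\le L}\operatorname{err}_\ell$. In Table 1, a model *fails* at a length if $\|f(X)-y\|>1/10$ with probability greater than $1/10$.

## 4 Provable Horizons of Convolution-Augmented Attention

**Any number of heads.** Our main result depends on the weights only through the gain.

**Theorem 1 (Logarithmic horizon).** Suppose the gain of $f$ plus the gain of each teacher is at most $B$, and the training error is at most $\varepsilon B$. For integers $g\ge2W$ and $n\ge L\ge10g$, set

$$\eta=\varepsilon^2+L\beta(g)+\exp\!\Big(-\frac{L^2}{480\,gn}\Big).\tag{1}$$

Then $\operatorname{err}_n^2\le CB^2\eta^{L/(64n)}$. In particular, if $L\beta(g)\le\varepsilon^2$ and $L\ge960\,g\,(n/L)\log(1/\varepsilon)$, then

$$\operatorname{err}_n\le CB\,\varepsilon^{L/(64n)}.$$

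Thus $\operatorname{err}_n\le\delta B$ for $L\le n\le cL\log(1/\varepsilon)/\log(C/\delta)$, provided $L\ge Cg\log^2(1/\varepsilon)$. One can take $g=2W$ for i.i.d. backgrounds, and $g=O(W+t_{\rm mix}\log(L/\varepsilon))$ for chains with mixing time $t_{\rm mix}$.

The proof builds a random string with switches, each selecting a short or a long segment. Every setting of the switches gives a nearly valid sample of its own length. The squared error then has an unbiased estimator that samples only three positions, regardless of the number of heads. This controls the risk when the probability of choosing a long segment is made complex, and analytic continuation carries the training error to length $n$.

The logarithm cannot be improved.

**Theorem 2 (Optimality).** For every $\varepsilon\in(0,1/3)$ and $L\ge3$, there are a vocabulary, a length $n\le CL\log(1/\varepsilon)$, and a standard layer with filters of width two and gain at most $4$ such that:

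- its error is at most $\varepsilon$ on every AR sample of length at most $L$;
- its error at length $n$ is at least $1/3$ with probability at least $1/2$.

**A fixed number of heads.** When the number of heads is bounded, no norm assumption is needed.

**Theorem 3 (Polynomial growth).** Suppose $f$ and each teacher together have at most $H\ge1$ heads, and the training error is at most $\varepsilon$. Let $g\ge2W$ and $L\le n\le L^2/(CHg)$. For every $\delta\in(0,1)$, a sample of length $n$ satisfies

$$\Pr\Big[\|f(X)-y\|>\Big(\frac{Cn}{L}\Big)^{H}\frac{\varepsilon}{\delta}\Big]\le\delta+\frac{CH^2g\log L}{L}+Cn^2\beta(g).$$

The *recall head* of [1] delays the keys by one step. It has score $\lambda\langle x_{j-1},x_N\rangle$ and value $x_j$. Copies of this head at different temperatures attain the exponent $H$.

**Theorem 4 (The exponent is sharp).** Let $H\ge1$, $\varepsilon\in(0,1)$ and $L\ge3$. In each of the following cases, some linear combination of $H$ recall heads has error at most $\varepsilon$ on every AR sample of length at most $L$ and has the stated behavior.

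**(A)** On every sample of length $n\le L\varepsilon^{-1/H}$, its error is at least $\frac{\varepsilon}{3}\big(\frac{n}{8L}\big)^H$. For $n\ge16HL\varepsilon^{-1/H}$, its error is at least $1/3$.

**(B)** Its gain is at most $3$, and its error is at least $1/3$ for $n\ge48H^2L\varepsilon^{-1/H}$.

Theorem 2 uses very many heads. Part (B) shows that $\lceil\log(1/\varepsilon)\rceil$ heads already reduce the horizon to $O(\log^2(1/\varepsilon))$.

## 5 The Roles of Depth and Locality

**Deep networks.** Scores between local windows remain unrestricted. The rest of the computation is required to be bounded and analytic.

**Definition 3 (Analytic network).** An *architecture* is a finite list of steps. Each step defines a scalar at every position $i$ in one of four ways.

1. A local feature $\phi(u_i)\in[-1,1]$.
2. A sum $a_i+b_i$, a product $a_ib_i$, or a shift $a_{i-1}$ of earlier scalars, with $a_0=0$.
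3. A value $\chi(a_i)$, where $\chi$ is a fixed real-analytic function on a fixed compact interval containing all values of $a$.
4. A causal attention average of $v_j$ over $j\le i$, with scores $s(u_j,u_i)+\langle k_j,q_i\rangle$. Here $v$ and the entries of $k,q$ are earlier scalars.

The functions $\phi$ and $s$ are free parameters. The output is a fixed list of scalars at position $N$.

Bounded weights can be represented as constant local features. The definition therefore covers deep CATs with GELU or SiLU activations and normalization with a positive stabilizer, provided all parameters other than the first layer's key and query parameters are bounded.

**Theorem 5 (Any depth).** Let $f$ and the teachers be analytic networks with fixed architectures, and let the training error be at most $\varepsilon$.

**(A)** There are $C_1,c_1,\gamma>0$, depending only on the architectures, such that for $g\ge2W+C_1$ and $n\ge L\ge10g$,

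$$\operatorname{err}_n^2\le C_1\,\eta^{\,c_1(L/n)^\gamma},$$

with $\eta$ as in (1).

**(B)** There is one architecture with two attention steps with the following property. For every $\varepsilon\in(0,1/3)$ and $L\ge100/\varepsilon^2$, some choice of parameters and i.i.d. task has training error at most $\varepsilon$ and fails at a length $n\le CL\log(1/\varepsilon)$.

**Other sources of position.** The guarantee can disappear when positional information is not local.

**Proposition 1.** Let $\varepsilon>0$ and $L\ge1$. Allow a head of a standard layer to use either a rotary encoding with a frequency $0<\theta\le\pi/(L+3)$, or an all-ones query filter with a skip term. Then some two-head layer with values of norm at most one has error at most $\varepsilon$ on all AR samples of length at most $L$, and error at least $1/2$ on all samples of length $L+1$.

## 6 Discussion

Small training error alone forces a CAT to generalize in length, for general planted tasks and however the model was trained. The extent of the guarantee is governed by cancellation between heads. It is polynomial in $1/\varepsilon$ for a fixed number of heads, and logarithmic for an unrestricted number of bounded total gain.

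**Limitations and future work.** The results concern population error in squared loss, and the constants are far from practical. They describe the worst model that fits the data. Gradient descent may select better ones, and its convergence is not addressed here. When both $H$ and the gain are bounded, Theorems 1, 3 and 4(B) determine the horizon only up to a polynomial.

Two of our assumptions cannot simply be dropped.

- *Analyticity.* A ReLU applied after attention can vanish on all training lengths and activate later.
- *Random test inputs.* On the vocabulary $\{1,\dots,L+1\}$, one sharp head can test whether a string climbs from $0$ to $L+1$ in steps of at most one. Its output is arbitrarily close to zero on all strings of length at most $L$, and equals one on $1,2,\dots,L+1$.

## A From Context Length to Decision Trees

### A.1 Coupling all lengths

A *switchable string* is a family

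$$Z(\sigma)=A_0\,S_1^{\sigma_1}A_1\cdots S_m^{\sigma_m}A_m,\qquad\sigma\in\{0,1\}^m.$$

The nonempty strings $A_i$ are *anchors*, and the $S_i^0,S_i^1$ are *fillers*. We write $|\sigma|$ for the number of ones in $\sigma$.

**Lemma 1.** Fix $\xi$ and the lengths of all pieces, with every filler of length at least $g$. Let $\mu$ denote the stationary background law at the relevant length. The pieces can be drawn so that:

**(a)** For every $\sigma$, the law of $Z(\sigma)$ is within total variation $m\beta(g)$ of $\mu$.

**(b)** Some event $\mathcal G$ has probability at least $1-2m(m+1)\beta(g)$ and satisfies $\Pr[Z(\sigma)\in E,\ \mathcal G]\le3\mu(E)$ for all $\sigma$ and $E$.

*Proof.* It suffices to work with state paths. Draw the anchors as independent stationary paths. Given the anchors, draw each filler independently from the chain conditioned on the preceding state $x$ and the following state $x'$. If this condition has probability zero, choose the filler arbitrarily. Let $k$ be the filler's length plus one.

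For fixed $\sigma$, this law differs from $\mu$ only in that each $x'$ is drawn from $\pi$ instead of $P^k(x,\cdot)$. Coupling these $m$ choices in order proves (a).

Let $\mathcal G$ be the event that $\pi(x')\le(1+1/m)P^k(x,x')$ for all $2m$ fillers. A violating $x'$ has $\pi(x')-P^k(x,x')>\pi(x')/(m+1)$. Hence each filler violates the condition with probability at most $(m+1)\beta(g)$. Any path that occurs as $Z(\sigma)$ on $\mathcal G$ has likelihood ratio at most $(1+1/m)^m\le3$ with respect to $\mu$. ∎

### A.2 Sampling a position

A *search* reads previously unread bits of $\sigma$, one at a time. For each bit it reads, one value specified in advance ends the search. The other value may end it or let it continue. A search may also read nothing.

A *sampler* for $R:\{0,1\}^m\to[0,1]$ is a randomized algorithm that accesses $\sigma$ only through searches. For every $\sigma$, it halts almost surely and outputs a number in $[-1,1]$ with mean $R(\sigma)$. Let $K$ denote its number of searches.

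Suppose all anchors have length at least $2\rho$. *Cell* $i$ consists of filler $i$ and the $\rho$ tokens on each side of it. A *site* is either a position outside all cells, or a position in cell $i$ together with a value of $\sigma_i$. Sites of the first kind are always *present*. Sites of the second kind are present when $\sigma_i$ has the specified value.

The present sites are exactly the positions of $Z(\sigma)$. The following data are the same for all $\sigma$ under which the sites concerned are present:

- the radius-$\rho$ neighborhood of a site;
- the order of two sites;
- their distance, if it is at most $\rho$.

The last position is always present. Inserting a needle after a site and appending a query gives another switchable string whose anchors have length at least $2\rho$.

**Lemma 2.** Assign nonnegative weights to the sites, with some present site of positive weight. One randomized search draws a present site with probability proportional to its weight.

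*Proof.* We use the standard exponential race. Give each site an independent exponential clock whose rate is its weight. Scan the sites in clock order and stop at the first present one, which has the required law. A bit is read only when the presence of the current site is unknown, and the value that makes the site present ends the scan. ∎

### A.3 Extrapolation on the cube

**Lemma 3.** Let $m$ be even and $0<\alpha\le1/2$. Suppose $R:\{0,1\}^m\to[0,1]$ satisfies $R(\sigma)\le\eta_0$ whenever $|\sigma|\le\alpha m$. Put $\eta_1=\eta_0+e^{-\alpha m/6}$, and let $\bar R$ be the average of $R$ over $|\sigma|=m/2$.

**(a)** If $R$ has a sampler with $K\le3$, then $\bar R\le C\eta_1^{\alpha/8}$.

**(b)** If $R$ has a sampler with $\Pr[K\ge t]\le C_0e^{-c_0t}$ for all $\sigma$ and $t$, then $\bar R\le C_1\eta_1^{c_1\alpha^\gamma}$, where $C_1,c_1,\gamma>0$ depend only on $C_0,c_0$.

*Proof.* We may assume $\eta_1\le1$. For $\operatorname{Re}z>0$, define

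$$p_1=\frac z{1+z},\qquad p_0=\frac1{1+z},\qquad G(z)=\sum_\sigma R(\sigma)\,p_1^{|\sigma|}p_0^{m-|\sigma|}.$$

For real $0<z\le\alpha/2$, this is the mean of $R$ under independent bits of bias at most $\alpha/2$. The Chernoff bound gives $0\le G(z)\le\eta_1$ on this interval.

Once its internal randomness is fixed, the sampler is a decision tree. Give each leaf the weight $\prod p_s$, where the product runs over the bit values $s$ read on its path. Since $p_0+p_1=1$, the unread bits sum out. Therefore

$$|G(z)|\le\mathbb E\sum_{\text{leaves}}|\text{weight}|.\tag{2}$$

**Continuation from an interval.** Suppose $\Psi$ is analytic on $\operatorname{Re}z>0$, with $|\Psi|\le1$ there and $|\Psi|\le\eta_1$ on $(0,z_0]$, where $z_0\le1/4$. We claim that

$$|\Psi(e^{i\theta})|\le\eta_1^{z_0/4}\qquad\text{for }|\theta|\le\pi/4.\tag{3}$$

The map $\zeta=\sqrt{z^2-z_0^2}$ takes the half-plane slit along $(0,z_0]$ conformally onto $\operatorname{Re}\zeta>0$. The two sides of the slit go to $(-iz_0,iz_0)$. The two-constants theorem [16], which here is the Poisson inequality for $\log|\Psi|$, gives $|\Psi|\le\eta_1^\omega$ with

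$$\omega=\frac1\pi\int_{-z_0}^{z_0}\frac{\operatorname{Re}\zeta}{|\zeta-it|^2}\,dt.$$

On the arc in (3), we have $15/16\le|\zeta^2|\le17/16$ and $\operatorname{Re}(\zeta^2)\ge-1/16$. Hence $(\operatorname{Re}\zeta)^2\ge7/16$ and $|\zeta-it|\le1.29$. This gives $\omega\ge z_0/4$ and proves (3).

**Case (a).** On the right half-plane, $|p_0|^2+|p_1|^2\le1$, so $1-|p_{1-s}|\ge|p_s|^2/2$. Thus $\kappa=2/|p_0p_1|$ satisfies $\kappa\ge1$ and

$$|p_s|+|p_{1-s}|\,\kappa\le\kappa\qquad(s=0,1).$$

By induction on the length of a search, its outcomes have total absolute weight at most $\kappa$. So (2) gives $|G|\le\kappa^3$.

Apply (3) to $\Psi=(p_0p_1/2)^3G$ with $z_0=\alpha/2$. Since $|p_0p_1|\ge1/4$ on the unit circle,

$$|G(e^{i\theta})|\le512\,\eta_1^{\alpha/8}\qquad\text{for }|\theta|\le\theta_0:=\pi/4.\tag{4}$$

**Case (b).** Constants may now depend on $C_0,c_0$. Put $\Lambda=|p_0|+|p_1|$, $p'_s=|p_s|/\Lambda$ and $p=\min(p_0',p_1')$. Run the sampler on independent bits of bias $p_1'$, and let $D$ be the number of bits read. Then (2) says that $|G(z)|\le\mathbb E\Lambda^D$.

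If $\theta=\arg z$ satisfies $|\theta|\le1$, then

$$\Lambda^{-2}=1-2p_0'p_1'(1-\cos\theta)\ge1-p\theta^2,$$

so $\Lambda\le e^{p\theta^2}$. Each read ends its search with conditional probability at least $p$. For integers $t$, it follows that

$$\Pr[D>t]\le\Pr[K\ge pt/2]+\Pr[\operatorname{Bin}(t,p)<pt/2]\le Ce^{-cpt}.\tag{5}$$

Thus $pD$ has an exponential tail, uniformly in $p$. Consequently there are $\theta_0\in(0,1/2]$ and $C_2\ge1$ with $|G|\le C_2$ on the sector $|\arg z|<2\theta_0$.

Put $\gamma=\pi/(4\theta_0)$ and apply (3) to $\Psi(z)=G(z^{1/\gamma})/C_2$ with $z_0=(\alpha/2)^\gamma$. We obtain

$$|G(e^{i\theta})|\le C_2\,\eta_1^{(\alpha/2)^\gamma/4}\qquad\text{for }|\theta|\le\theta_0.\tag{6}$$

**Passing to $|\sigma|=m/2$.** For uniform $\sigma$, let $J(\theta)=\mathbb E[R(\sigma)e^{i\theta(|\sigma|-m/2)}]$. For $|\theta|\le\theta_0$, we have $J(\theta)=\cos^m(\theta/2)\,G(e^{i\theta})$. For $\theta_0\le|\theta|\le\pi$, averaging over the unread bits gives

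$$|J(\theta)|\le\mathbb E\cos^{m-D}(\theta/2)\le\cos^{m/2}(\theta_0/2)+\Pr[D>m/2]=:\tau.$$

In case (a), $D>m/2$ forces some search to read more than $m/6$ bits. Hence $\tau\le e^{-m/26}+6\cdot2^{-m/6}$. In case (b), (5) gives $\tau\le Ce^{-cm}$.

Let $b=\Pr[|\sigma|=m/2]\ge1/(m+1)$. Fourier inversion gives

$$\frac1{2\pi}\int_{-\pi}^{\pi}J(\theta)\,d\theta=b\bar R,\qquad\frac1{2\pi}\int_{-\pi}^{\pi}\cos^m(\theta/2)\,d\theta=b.$$

Therefore $\bar R$ is at most the bound in (4) or (6), plus $(m+1)\tau$. In case (a), the extra term is absorbed because $\eta_1^{\alpha/8}\ge e^{-m/192}$. In case (b), it is absorbed for small enough $c_1$, because $\eta_1\ge e^{-m/12}$. ∎

## B Proofs of the Guarantees

Throughout, $\tilde f=f-y_\xi$.

### B.1 Proof of Theorem 1

Rescale so that $B=1$. We may assume $\eta\le1$.

**The switchable string.** Set $m=2\lfloor L/(10g)\rfloor$, so that $L/(10g)\le m\le L/(5g)$. Choose an integer $\ell_0\in[L/2,L/2+m/2)$ congruent to $n$ modulo $m/2$. Put $\Delta=2(n-\ell_0)/m$ and $\alpha=L/(8n)$.

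Apply Lemma 1 with

$$|A_i|=|S_i^0|=g,\qquad|S_i^1|=g+\Delta\qquad(1\le i\le m),$$

and $|A_0|=\ell_0-2mg\ge g$. Then $Z(\sigma)$ has length $\ell_0+\Delta|\sigma|$. This length lies in $[L/2,L]$ when $|\sigma|\le\alpha m$, and equals $n$ when $|\sigma|=m/2$.

Obtain $X(\sigma)$ by inserting the needle after a uniform position and appending the query. Let $R(\sigma)=\mathbb E\|\tilde f(X(\sigma))\|^2\in[0,1]$, where the expectation includes $\xi$. Lemma 1(a) gives

$$R(\sigma)\le\varepsilon^2+m\beta(g)\ \text{ for }|\sigma|\le\alpha m,\qquad\operatorname{err}_n^2\le\bar R+m\beta(g).\tag{7}$$

**The sampler.** Draw $\xi$ and all the pieces, which requires no access to $\sigma$. Take $\rho=W$. One search with unit weights places the needle. The final window $u_N$ is then known.

The layer $\tilde f$ has gain at most one. Let $B_0$ be the maximum norm of its term $r$, and let $B_h$ be the maximum norm of its $h$th value function. Choose index $h$ with probability $B_h$, and return zero with the remaining probability.

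- If $h=0$, return $r(u_N)/B_0$.
- If $h\ge1$, draw $j$ with weights $e^{s_h(u_j,u_N)}$ and return $v_h(u_j,u_N)/B_h$.

The result has norm at most one and mean $\tilde f(X(\sigma))$. By Lemma 2, it uses at most one search. The inner product of two conditionally independent copies is therefore a sampler for $R$ with $K\le3$.

**Conclusion.** Apply Lemma 3(a) with $\eta_0=\varepsilon^2+m\beta(g)$. Since $\alpha m/6\ge L^2/(480gn)$, we have $\eta_1\le\eta$. Also $m\beta(g)\le\eta\le\eta^{\alpha/8}$. Thus (7) yields $\operatorname{err}_n^2\le C\eta^{L/(64n)}$. The additional hypotheses in the theorem give $\eta\le3\varepsilon^2$, which proves its last claim. ∎

### B.2 Proof of Theorem 3

**The switchable string.** Let $\Delta=\lfloor L/(4H)\rfloor$. Choose an integer $\ell_0\in[L/2,L/2+\Delta)$ congruent to $n$ modulo $\Delta$. Put $m=(n-\ell_0)/\Delta$ and $M=(2m+1)g$. For a sufficiently large constant in the hypothesis,

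$$\Delta\ge\frac L{8H},\qquad H\le m\le\frac{8Hn}L,\qquad M\le\frac{24Hgn}L,\qquad M+2g\le\frac L8.$$

Draw $\xi$ and a uniform $I\in\{1,\dots,n\}$. Let $m'$ be the element of $\{0,\dots,m\}$ nearest to $\lfloor(I-L/8)/\Delta\rfloor$, and let $I_0=I-m'\Delta$. Then $1\le I_0\le\ell_0$, and

$$m'>0\ \Rightarrow\ I_0\ge L/8,\qquad m'<m\ \Rightarrow\ I_0<\ell_0-L/8.\tag{8}$$

We lay out $Z(\mathbf 0)$ with length $\ell_0$. Let $U$ be its first $M$ positions, and let $U'$ be the $M$ positions preceding its last $2g$. Split each of $U,U'$ into $2m+1$ blocks of length $g$. The short fillers are the first $m'$ even-numbered blocks of $U$ and the first $m-m'$ even-numbered blocks of $U'$. All other positions belong to anchors. Long fillers have length $g+\Delta$.

Draw the pieces by Lemma 1. Form $X(\sigma)$ by inserting the needle after the token that has index $I_0$ in $Z(\mathbf0)$, and appending the query. By (8), this token lies in an anchor between the two groups of fillers. It is outside each of $U,U'$ that contains a filler.

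The needle's position in $Z(\sigma)$ is congruent to $I$ modulo $\Delta$, and equals $I$ for $\sigma=\mathbf1$. Hence $X(\mathbf1)$ is within total variation $m\beta(g)$ of a true sample of length $n$.

If $|\sigma|\le H$, the background length lies in $[L/2,L]$, and each needle position has probability at most $2/\Delta\le16H/L$. Applying Lemma 1(b) conditionally on $\xi$ and $I$ gives

$$\mathbb E\big[\mathbf 1_{\mathcal G}\,\|\tilde f(X(\sigma))\|\big]\le48H\varepsilon\qquad(|\sigma|\le H).\tag{9}$$

**Comparing denominators.** Condition on $\xi$ and $I$. The final window is determined by the last $g$ background tokens, which we call $E$. It does not depend on $\sigma$. By the site decomposition with $\rho=W$, the numerator and the denominator $Q_h(\sigma)$ of each head of $\tilde f$ are affine in $\sigma$.

For a stretch $V$ of $M$ tokens, let $Y_h(V)$ be the sum of the exponentiated scores of head $h$ over windows entirely inside $V$. A site absent from $X(\mathbf1)$ belongs to a short cell, so its window lies inside $U$ or $U'$. Thus

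$$Q_h(\sigma)\le Q_h(\mathbf1)+Y_h(U)+Y_h(U').$$

In $Z(\mathbf1)$, take the first halves of $\lfloor n/(2M)\rfloor$ consecutive blocks of length $2M$. Discard one of them so that none of the rest is split by the needle. This leaves stretches $V_1,\dots,V_k$ with $k\ge L/(96Hg)$, and $Q_h(\mathbf1)\ge\max_tY_h(V_t)$.

Within each of the tuples $(U,U',E)$ and $(V_1,\dots,V_k,E)$, the stretches are separated by gaps of at least $g$. By Lemma 1(a), the tuples are within $(m+2)\beta(g)$ and $(m+k)\beta(g)$, respectively, of tuples of independent stationary stretches.

Let $p=(\log L)/k$. We may assume $p<1$, since otherwise the claimed bound is trivial. For each value of $E$, choose a quantile $t_h$ such that an independent stationary stretch has

$$\Pr[Y_h>t_h]\le p\le\Pr[Y_h\ge t_h].$$

Except with probability

$$2Hp+H(1-p)^k+(2m+k+2)\beta(g),\tag{10}$$

we have $Y_h(U),Y_h(U')\le t_h\le Q_h(\mathbf1)$ for all $h$. On this event, $Q_h(\sigma)\le3Q_h(\mathbf1)$ for all $h$ and $\sigma$.

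**Interpolation.** The vector $\Pi(\sigma)=\tilde f(X(\sigma))\prod_hQ_h(\sigma)$ is a polynomial of degree at most $H$. A product of $t$ distinct bits averages to $\binom jt/\binom mt$ over $|\sigma|=j$. So the average $\bar\Pi(j)$ over $|\sigma|=j$ is a polynomial in $j$ of degree at most $H$. Newton's forward difference formula gives

$$\|\Pi(\mathbf1)\|=\|\bar\Pi(m)\|\le\sum_{t=0}^H\binom mt2^t\max_{j\le H}\|\bar\Pi(j)\|\le\Big(\frac{2em}H\Big)^H\max_{j\le H}\|\bar\Pi(j)\|.$$

Dividing by $\prod_hQ_h(\mathbf1)$ on the event above, we get

$$\|\tilde f(X(\mathbf1))\|\le\Big(\frac{48en}L\Big)^H\sum_{j=0}^H\ \operatorname*{avg}_{|\sigma|=j}\|\tilde f(X(\sigma))\|.$$

By (9) and Markov's inequality, the probability that $\mathcal G$ holds and the last sum exceeds $48H(H+1)\varepsilon/\delta$ is at most $\delta$. The factor $48H(H+1)$ is at most $C^H$. Adding (10), $\Pr[\mathcal G^c]$ and the total variation error $m\beta(g)$ proves the theorem. ∎

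### B.3 Proof of Theorem 5(A)

We use the following theorem of Nacu and Peres [15]. Let $\chi$ be real-analytic on a closed interval in $(0,1)$, with values in $(0,1)$. Then a single algorithm turns independent coins of unknown bias $p$ in that interval into a coin of bias $\chi(p)$, and the number of coins it uses has an exponential tail.

We only need intervals inside $[1/4,3/4]$. There the tail constants can be taken uniform in $p$, by compactness: replacing $p$ by $p'$ multiplies the probability of any $t$ outcomes by at most $(1+4|p-p'|)^t$.

The loss $\|\tilde f\|^2$ is a scalar of a fixed architecture, evaluated at the last position. Let $\rho$ be $W$ plus the number of steps in this architecture, and require $g\ge2\rho$.

Call a scalar *estimable* if, given a position, it has a bounded unbiased estimator with two properties. The estimator inspects only radius-$\rho$ neighborhoods of that position and of positions obtained by weighted draws. Its number of draws has an exponential tail. All bounds must depend only on the architecture. We show by induction that every scalar is estimable.

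- **Local features and shifts.** These need no new draws. The choice of $\rho$ accommodates all shifts.
- **Sums and products.** Add or multiply independent estimates.
- **Analytic functions.** Suppose $\hat a$ estimates $a$. Choose $M$ so that $[-M,M]$ contains both the values of $\hat a$ and the domain of $\chi$. A coin with conditional bias $1/2+\hat a/(4M)$ has bias $1/2+a/(4M)$. Apply the Nacu–Peres theorem to an affine rescaling of $\chi$, using a fresh estimate for each coin. If the total number of draws exceeds $t$, then either more than $ct$ coins were used, or the first $\lfloor ct\rfloor$ independent estimates used more than $t$ draws. For small $c$, both events have exponentially small probability.
- **Attention.** Draw $j\le i$ with weights $e^{s(u_j,u_i)}$. The attention output is
$$\mathbb E_j\big[e^{\langle k_j,q_i\rangle}v_j\big]\Big/\mathbb E_j\big[e^{\langle k_j,q_i\rangle}\big].$$
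Each expectation is estimated by one draw followed by the preceding constructions. The denominator lies in a fixed compact subinterval of $(0,\infty)$, where the reciprocal is analytic.

Now use the switchable string of Section B.1. Each draw is one search by Lemma 2, because its weights, including the causal mask, depend only on the site data listed in Section A.2. After division by a constant, the expected loss therefore has a sampler satisfying Lemma 3(b). The rest of Section B.1 applies with part (b) in place of part (a). ∎

## C Proofs of the Counterexamples

**Lemma 4.** For distinct rates $a_1,\dots,a_k>0$, put $w_i=\prod_{j\ne i}a_j/(a_j-a_i)$. Let $\Phi$ be the distribution function of a sum of independent exponentials with these rates. Then $\sum_iw_i=1$, and

$$\Phi(t)=\sum_iw_i(1-e^{-a_it}),\qquad\psi(t):=\prod_i\frac{a_it}{1+a_it}=\sum_iw_i\frac{a_it}{1+a_it}.$$

For the *special rates* $1,2^2,4^2,\dots,(2k-2)^2$, we also have

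$$\sum_i|w_i|<3,\qquad\sum_i\frac1{a_i}<\frac32,\qquad\Phi(t)\le(4kt)^k,\qquad\Phi(3)\ge\frac12.$$

*Proof.* Partial fractions give $\prod_i\frac{a_i}{a_i+s}=\sum_iw_i\frac{a_i}{a_i+s}$. The three identities follow by setting $s=0$, inverting the Laplace transform, and setting $s=1/t$.

For the special rates, the weight of the rate $1$ is a partial Wallis product, so it is at most $\pi/2$. The weight of the rate $(2j)^2$ has absolute value

$$\frac1{4j^2-1}\cdot\frac{2\,((k-1)!)^2}{(k-1-j)!\,(k-1+j)!}\le\frac2{4j^2-1}.$$

These bounds sum to at most one, so $\sum_i|w_i|<3$.

Next, $\sum_i1/a_i\le1+\pi^2/24<3/2$, and Markov's inequality gives $\Phi(3)\ge1/2$. Finally, the joint density of the exponentials is at most $\prod_ia_i$. Integrating over a simplex gives $\Phi(t)\le t^k\prod_ia_i/k!\le(4kt)^k$. ∎

Below, $\mathbf e$ is a fixed unit vector. Every limit $\lambda\to\infty$ concerns finitely many strings and is therefore uniform. In this limit, the recall head outputs the correct AR label.

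### C.1 Proof of Theorem 2

Use the special rates with $k=\lceil\log(2/\varepsilon)\rceil$. Put $T=\lceil4ek(L+3)\rceil$, $n=3T$ and $|\mathcal V|=n^2+2$. Let $\mu_i$ be the law of a random subset of $\mathcal V$ that contains each token independently with probability $1-e^{-a_i/T}$.

Start with the recall head. For each $i$ and each $A\subseteq\mathcal V$, add a head with score $\lambda\mathbf1[x_j\in A]$ and value $w_i\mu_i(A)\mathbf1[x_j\in A]\,\mathbf e$. These heads are standard, because the coordinates of the query token sum to one. The total gain is at most $1+\sum_i|w_i|<4$.

As $\lambda\to\infty$, an added head outputs $w_i\mu_i(A)\mathbf e$ if $X$ contains a token of $A$, and zero otherwise. Writing $\#X$ for the number of distinct tokens in $X$, we obtain

$$f(X)-y\ \longrightarrow\ \sum_iw_i\big(1-e^{-a_i\#X/T}\big)\mathbf e=\Phi(\#X/T)\,\mathbf e.$$

At lengths up to $L$, we have $\#X\le L+3$, so this vector has norm at most $e^{-k}\le\varepsilon/2$. At length $n$, the background tokens are all distinct with probability at least $1/2$. In that case the norm is at least $\Phi(3)\ge1/2$. A large finite $\lambda$ proves the theorem. ∎

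### C.2 Proof of Theorem 4

Let $\bar x$ be the mean embedding of the $N$ input tokens. The recall head with $\lambda=\log(1+1/a_i)$ outputs

$$\frac{y/a_i+N\bar x}{1/a_i+N}=y+\frac{a_iN}{1+a_iN}(\bar x-y).$$

Combining $H$ such heads with the weights $w_i$ gives

$$f(X)-y=\psi(N)(\bar x-y).$$

The value token occurs once and $N\ge4$, so $3/4\le\|\bar x-y\|\le\sqrt2$.

Put $a=(\varepsilon/2)^{1/H}/(2L)$. If all rates are at most $a$, then $\psi(N)\le\varepsilon/2$ for $N\le L+3\le2L$, which gives the required training accuracy. Also, $\psi$ is increasing and $\psi(n)\ge1-\sum_i1/(a_in)$.

For (A), choose distinct rates in $[a/2,a]$. If $n\le L\varepsilon^{-1/H}$, then $an\le1$, and

$$\psi(n)\ge(an/4)^H=\frac\varepsilon2\Big(\frac n{8L}\Big)^H.$$

If $n\ge16HL\varepsilon^{-1/H}$, then $n\ge4H/a$ and $\psi(n)\ge1/2$.

For (B), multiply the special rates for $k=H$ by $a/(4H^2)$. The weights are unchanged, so the gain is below $3$. If $n\ge48H^2L\varepsilon^{-1/H}$, then $n\ge12H^2/a$ and $\psi(n)\ge1/2$. ∎

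### C.3 Proof of Theorem 5(B)

Take $k$ and $T$ as in Section C.1, and put $n=6T$. Define the laws $\mu_i$ as there, on subsets of a set $\Omega$ of size $n^2$. Let $\Gamma=\sum_i|w_i|<3$.

Tokens are i.i.d. triples $(t,\iota,A)$. Here $t$ is uniform on $\Omega$, and independently the pair $(\iota,A)$ has probability $|w_\iota|\mu_\iota(A)/\Gamma$. The needle and query are empty, and the label is zero.

In the first attention step at position $i$, position $1$ has score $\lambda/2$ and value $0$. Each position $1<j\le i$ has score $\lambda\mathbf1[t_j\in A_i]$ and value $1$. Position $1$ is recognized from its padding. As $\lambda\to\infty$, the output indicates whether $\{t_2,\dots,t_i\}$ meets $A_i$.

Multiply this output by three times the local feature $(\Gamma/3)\operatorname{sign}(w_{\iota_i})$. The second attention step averages these products uniformly. The architecture does not depend on $\varepsilon$ or $L$.

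Given all the $t_j$, the limiting products are independent and bounded by $3$. Their means are $\Phi(\#\{t_2,\dots,t_i\}/T)$. The limiting training error is therefore at most $\varepsilon/2+3\sqrt{2/L}<\varepsilon$.

At length $n$, the $t_j$ are distinct with probability at least $1/2$. Given such values, the output has mean at least $1/4$ and variance at most $9/n$. By Chebyshev's inequality, it is at least $1/8$ with overall probability at least $1/3$. A large finite $\lambda$ completes the proof. ∎

### C.4 Proof of Proposition 1

Add to the recall head a head whose keys and values vanish except at position $1$, where the value is $\mathbf e$. A filter of width two suffices, because $\mathbf1[j=1]$ is the coordinate sum of $x_j-x_{j-1}$.

Put $N_0=L+3$. With rotary encoding, choose the phase of the key so that position $1$ has score $\lambda\sin(\theta(N-N_0-\frac12))$. With the query filter $(\frac12-N_0,1,1,\dots)$, give it the score $\lambda(N-N_0-\frac12)$. All other positions have score zero.

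In both cases, the score at position $1$ is negative for $N\le N_0$ and positive for $N=N_0+1$. As $\lambda\to\infty$, the error tends to $0$ at lengths up to $L$, and to $1$ at length $L+1$. ∎
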